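# Repairing General Game Descriptions Without a Rule Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faulty description in the Game Description Language (GDL) can be repaired by editing its rules at minimum cost. He et al. (2025) proved that the two associated decision problems are $\Sigma_2^P$-complete and $\Delta_3^P$-complete. Their result concerns ground descriptions in restricted form, requirements in the next-step logic GTL, and a given budget of new rules. For the same descriptions, we classify repair with and without a budget, for unary and binary costs, and for requirements up to full linear temporal logic.

With unary costs, removing the budget leaves the complexity of GTL repair unchanged: the two problems are $\Sigma_2^P$-complete and $\Theta_3^P$-complete. With binary costs and no budget, they are NEXP-complete and $\mathrm P^{\mathrm{NEXP}}$-complete, already for well-formedness. With the operator "until", they are PSPACE-complete given a budget, and NEXP-complete and $\mathrm P^{\mathrm{NEXP}}$-complete otherwise, even for unit costs. All lower bounds hold for one player with at most two moves. We also show that the least number of edits making a game well-formed within a given horizon is $\Sigma_2^P$-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the input size.

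## 1 Introduction

General game-playing systems receive the rules of a game as a logic program in GDL (Genesereth and Thielscher 2014). Such a program is expected to be *well-formed*: every play should reach a terminal state, and every player should win in some play. A single missing rule can destroy these properties.

He, Mittelmann, Murano, Saffidine and Thielscher (2025) introduced the problem of restoring such properties by a cheapest set of edits. They showed that deciding whether there is a repair within a cost bound is $\Sigma_2^P$-complete, and that deciding whether an edit belongs to an optimal repair is $\Delta_3^P$-complete.

This result leaves three questions open.

1. The user must fix in advance how many rules may be added. He et al. give a budget that preserves solvability if the requirements bound the length of the game, but it need not preserve the optimal cost. How hard is it to find the cheapest repair overall?
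2. Their logic looks only boundedly far ahead, so it expresses well-formedness only for a given horizon. What happens for richer logics such as LTLf, which they propose as future work?
3. Their lower bounds use unboundedly many players and exponentially large costs. Is it already hard to restore well-formedness in a one-player game with the fewest edits?

We answer all three. Our main result, Theorem 2, classifies both decision problems in the twenty settings of Table 1. Two of these are the settings of He et al., and there we strengthen the lower bounds to one player. The upper bounds rest on Theorem 1, which removes the horizon assumption from their budget theorem and also bounds the size of *optimal* repairs. Theorem 3 determines the exponent of the approximation ratio achievable with an NP oracle, unless the polynomial hierarchy collapses, for one-player, unit-cost repair of well-formedness with a given horizon and no budget.

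**Related work.** The repair model is that of He et al. (2025). We also reuse their device of encoding a Boolean choice by deleting the body of a persistence rule. Bonnet and Saffidine (2014) study the complexity of reasoning about a given GDL game. Jobstmann, Griesmayer and Bloem (2005) treat LTL program repair as a search for memoryless strategies. He et al. (2026) prove $\mathrm P^{\mathrm{NEXP}}$-completeness for verifying strategic abilities in succinct systems with imperfect information. Our games have perfect information, and the exponentially large object is the repair itself.

Our reductions use several known tools:

- Krentel's (1988; 1992) encoding of oracle answers in an optimum;
- succinct Hamiltonian paths (Papadimitriou and Yannakakis 1986);
- local tests of an exponentially large table, as in Babai, Fortnow and Lund (1991);
- simulation of machines by fluents, as in Bylander (1994).

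Umans (1999) proved inapproximability results for other $\Sigma_2^P$ minimization problems.

**Outline.** Section 2 fixes the background. Section 3 defines repair without a budget and presents the results. Section 4 works through a game whose optimal repair is exponentially large, and Section 5 concludes. Two proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Game Description Language

Throughout, a *game description* (GD) is ground and in the restricted form of He et al. (2025). It has a nonempty set $R$ of players, a set $\beta$ of fluents, and a set $\gamma$ of player–move pairs, with at least one move per player. Its rules fall into three parts.

- $G_L$ contains the *legal rules*. Their heads are $legal(p,a)$ with $(p,a)\in\gamma$, and their bodies consist of literals over atoms $true(f)$.
- $G_N$ contains the *next rules*. Their heads are $next(f)$ with $f\in\beta$, and their bodies consist of literals over atoms $true(f')$ and $does(p,a)$.
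- $G_R$ is a stratified program that does not mention $legal$, $next$ or $does$. It declares $R$, $\beta$, $\gamma$ and the initial state $S_0$, and defines $terminal$, $goal$ and any auxiliary atoms.

The *old rules* are $G_O=G_L\cup G_N$. A *state* is a set $S\subseteq\beta$. We write $\chi_S$ for the conjunction of $|\beta|$ literals that holds exactly in $S$. A state determines, in polynomial time, the values of the *state atoms*: $true(f)$, $legal(p,a)$ and the atoms defined by $G_R$.

An *end state* is one that is terminal or in which some player has no legal move. In any other state $S$, each legal joint move $A$ gives a *transition* $(S,A,S')$, where $S'$ consists of the fluents $f$ for which $next(f)$ is derived. A *play* starts in $S_0$ and follows transitions, either forever or until it reaches an end state. Its *$d$-prefix* consists of its first $d$ steps, or of the whole play if that is shorter.

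A GD is *well-formed* if every play ends in a terminal state and, for every player $p$, some play ends in a state satisfying $goal(p,100)$. It is *$h$-well-formed* if, in addition, every play has at most $h$ steps. The horizon $h\ge1$ is given in unary.

### 2.2 Temporal Requirements

LTL formulas are built from state atoms $\alpha$ by
$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi ,$$
with the usual abbreviations $\Diamond$ and $\Box$. They have their standard meaning on infinite plays. On finite plays they have their LTLf meaning (De Giacomo and Vardi 2013), with $\bigcirc\varphi$ true at the last position. We write $G\models\varphi$ if every play of $G$ satisfies $\varphi$.

The Game Temporal Logic GTL (Thielscher and Voigt 2010) is the fragment without $\mathsf U$. The *degree* of a GTL formula is its nesting depth of $\bigcirc$. A formula of degree at most $d$ depends only on the $d$-prefix of a play, so this semantics agrees with that of He et al.

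We write $\Theta_{k+1}^P$ for polynomial time with logarithmically many queries to a $\Sigma_k^P$ oracle. Completeness refers to polynomial-time many-one reductions.

## 3 The Repair Problem Without a Budget

### 3.1 Problem Definition

New rules are made by editing *empty rules*, which have the dummy head $\emptyset$ and no body.

**Definition 1** (He et al. 2025). A *change tuple* refers to an old or empty rule $i$ and has one of three forms:

- $\langle i,(c,e)\rangle$ replaces the head by $e$;
- $\langle i,(+,l)\rangle$ adds a literal $l$ that is not in the body;
- $\langle i,(-,l)\rangle$ removes a literal $l$ from the body.

A *repair* $\mathcal R$ is a finite set of tuples with at most one head change per rule. It must respect the syntax of legal and next rules, and may not turn one kind into the other. Rules left with head $\emptyset$ are discarded. Every tuple has a positive integer cost, and the cost of $\mathcal R$ is the sum over its tuples.

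A *repair task* consists of a GD, a cost function, and two sets $\Phi^+,\Phi^-$ of formulas. A repair is a *solution* if the repaired GD $H$ satisfies $H\models\varphi$ for all $\varphi\in\Phi^+$ and $H\not\models\varphi$ for all $\varphi\in\Phi^-$. A solution of least cost is *optimal*.

**Definition 2.** A task is *bounded* if its empty rules are listed in the input. It is *unbounded* if there are infinitely many empty rules, all sharing one table of costs. Costs are *unary* or *binary* according to how they are written, and *unit* if they all equal 1.

He et al. study bounded GTL tasks with binary costs. Their Example 2 expresses $h$-well-formedness by GTL formulas of polynomial size. Well-formedness without a horizon is the LTL requirement
$$\Phi^+=\{\Diamond\, terminal\},\qquad \Phi^-=\{\neg\Diamond(terminal\wedge goal(p,100))\mid p\in R\}.$$

**Size of a solution repair.** We first identify cases in which few new rules suffice.

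**Theorem 1.** *Consider a solvable unbounded task. Let $K=\max(1,|\Phi^-|)$, and let $\rho$ be the ratio of the largest to the smallest tuple cost.*

*(a) If all formulas are in GTL and have degree at most $d$, then some solution has at most $b=(2Kd+1)|\gamma|+2Kd|\beta|$ new rules.*

*(b) If the requirement is well-formedness, then some solution has at most $b=2|R|(|\beta|+|\gamma|)$ new rules and yields an $|R|$-well-formed game.*

*(c) In both cases, every optimal solution has at most $\rho\,\bigl(|G_O|+b(1+|\beta|+|\gamma|)\bigr)$ tuples.*

*(d) If $\Phi^+=\emptyset$ in case (a), then every optimal solution edits at most $(Kd+1)|\gamma|+Kd|\beta|$ empty rules, whatever the costs.*

*Proof (Sketch).* For (a), keep one violating $d$-prefix for each formula of $\Phi^-$. Their union may contain shortcuts to a state where a prefix was cut off, so extend each prefix by up to $d$ further steps. The resulting graph can be written as rules, state by state. For (b), contract a tree of winning plays. Part (c) compares an optimal solution with these small ones. For (d), retain only the new rules needed along the violating prefixes. The Appendix gives the full proof. ∎

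Theorem 3 of He et al. assumes that $\Phi^+$ limits all plays to $h$ steps, and gives the budget $K(h+1)|\gamma|+Kh|\beta|(|R|+1)$. Under that assumption no prefix needs extending, and our proof gives $(Kh+1)|\gamma|+Kh|\beta|$.

### 3.2 Complexity Results

We study the two decision problems of He et al.

- $\mathrm{MRP}_b$: given a task and a number $C$ in binary, is there a solution of cost at most $C$?
- $\mathrm{MRP}_t$: given a task and a tuple $t$, does some optimal solution contain $t$?

In an unbounded task we may assume, by symmetry, that $t$ refers to an old rule or to the first empty rule.

| Requirement | Bounded, unary costs | Bounded, binary costs | Unbounded, unary costs | Unbounded, binary costs |
|---|---|---|---|---|
| GTL, $\Phi^+=\emptyset$ | NP / $\Theta_2^P$ | NP / $\Delta_2^P$ † | NP / $\Theta_2^P$ | NP / $\Delta_2^P$ |
| GTL | $\Sigma_2^P$ / $\Theta_3^P$ | $\Sigma_2^P$ / $\Delta_3^P$ † | $\Sigma_2^P$ / $\Theta_3^P$ | NEXP / $\mathrm P^{\mathrm{NEXP}}$ |
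| $h$-well-formedness | $\Sigma_2^P$ / $\Theta_3^P$ | $\Sigma_2^P$ / $\Delta_3^P$ | $\Sigma_2^P$ / $\Theta_3^P$ | NEXP / $\mathrm P^{\mathrm{NEXP}}$ |
| Well-formedness | PSPACE | PSPACE | PSPACE | NEXP / $\mathrm P^{\mathrm{NEXP}}$ |
| LTL | PSPACE | PSPACE | NEXP / $\mathrm P^{\mathrm{NEXP}}$ | NEXP / $\mathrm P^{\mathrm{NEXP}}$ |

*Table 1: Complexity of $\mathrm{MRP}_b$ / $\mathrm{MRP}_t$. A single class applies to both problems. Entries marked † are due to He et al. (2025) for arbitrarily many players.*

**Theorem 2.** *For ground GDs in restricted form, $\mathrm{MRP}_b$ and $\mathrm{MRP}_t$ are complete for the classes in Table 1. Membership holds for any number of players. Hardness holds for one player with at most two moves, and in the unary columns it holds for unit costs.*

The theorem follows from Propositions 1–4.

**Proposition 1** (Membership). *Every entry of Table 1 is an upper bound.*

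*Proof.* Consider the query "is there a solution of cost at most $C$?", optionally with the condition that the solution contains $t$. We solve $\mathrm{MRP}_t$ by binary search for the optimum, followed by one query with this condition.

*Bounded GTL tasks.* As in He et al., guess the repair and a violating prefix for each formula of $\Phi^-$, and check $\Phi^+$ on all prefixes. Thus the query is in $\Sigma_2^P$, and in NP if $\Phi^+=\emptyset$. The optimum is at most the sum of all tuple costs. Binary search therefore takes polynomially many queries, and logarithmically many for unary costs.

*Bounded LTL tasks.* To decide $H\models\varphi$, extend the finite plays by a sink labelled $\#$. Recursively replace $\bigcirc\psi$ by $\bigcirc(\#\vee\psi)$, and $\psi\,\mathsf U\,\psi'$ by $\psi\,\mathsf U\,(\neg\#\wedge\psi')$. Then test the product with a Büchi automaton for the negated formula for emptiness (Vardi and Wolper 1986).

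Done on the fly, this test takes polynomial space. Done explicitly, it takes time
$$\mathrm{poly}(|H|)\cdot2^{O(|\beta|+|\gamma|+|\varphi|)}.\tag{1}$$
Repairs of a bounded task have polynomial size, so enumerating them solves both problems in PSPACE.

*Unbounded tasks with small optima.* Consider GTL or well-formedness with unary costs, or GTL with $\Phi^+=\emptyset$. Theorem 1(c,d) gives a polynomial bound $s$ on the number of empty rules edited by an optimal solution. By permuting the empty rules other than the first, we can place the edited ones among the first $s+1$. Both problems thus reduce to the bounded task with $s+1$ empty rules.

*All other unbounded tasks.* A repair of cost at most $C$ has at most $C$ tuples. It can be guessed and, by (1), checked in exponential time. So the query is in NEXP.

There are at most $(|\beta|+|\gamma|)4^{|\beta|+|\gamma|}$ distinct legal and next rules. Any repaired game can be obtained by deleting all old rules and adding each required rule once. Hence the optimum, if it exists, has polynomially many bits, and binary search runs in $\mathrm P^{\mathrm{NEXP}}$. ∎

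**Hard problems.** For $x\in\{0,1\}^n$, let $|x|$ be its number of ones and let $\mathrm{val}(x)=\sum_i x_i2^{i-1}$. A Boolean circuit $F$ describes a set $X\subseteq\{0,1\}^n$ in one of three ways, each with an associated class $\mathcal C$.

- *Plain* ($\mathcal C=\mathrm{NP}$): $x\in X$ iff $F(x)=1$.
- *Universal* ($\mathcal C=\Sigma_2^P$): $x\in X$ iff $F(x,y)=1$ for all $y\in\{0,1\}^m$.
- *Hamiltonian* ($\mathcal C=\mathrm{NEXP}$): $x\in X$ iff the digraph $D_x$ on $\{0,1\}^m$ with arcs $\{(u,v)\mid F(x,u,v)=1\}$ has a Hamiltonian path.

The next lemma is a form of Krentel's argument and is proved in the Appendix.

**Lemma 1.** *(a) Deciding whether $X\ne\emptyset$ is $\mathcal C$-hard.*

*(b) For nonempty $X$, deciding whether the element of least value has $x_1=1$ is $\mathrm P^{\mathcal C}$-hard.*

*(c) For nonempty $X$, deciding whether some element with fewest ones has $x_1=1$ is $\Theta_2^P$-hard for plain sets and $\Theta_3^P$-hard for universal sets.*

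**Testers.** Under unit costs no rule can be protected by making it expensive. We instead run many copies of one test, so that a small repair leaves some copy intact. There is one player $p$, with moves 0 and 1.

**Definition 3.** A *tester* $P$ is a set of next rules for a set of *private* fluents, together with initial values for these fluents. One private fluent, $ok$, is initially false. Bodies may mention private fluents, *input* fluents $x_1,\dots,x_n$, and $does(p,1)$.

A *run* supplies a move and arbitrary values of the input fluents at each time $0,1,2,\dots$. Its *input* is the vector supplied at time 1. The run *accepts* if $ok$ becomes true. We say that $P$ *tests* $X$ if both of the following hold.

- (T1) Every run with input in $X$ accepts.
- (T2) For each $x\notin X$ there is an infinite move sequence, starting with 0, such that no run with these moves and input $x$ accepts.

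The tester has *horizon* $h$ if the runs in (T1) accept by time $h$. It is *exact* if no run with input outside $X$ accepts.

*Circuit testers.* Take clock fluents $c_0,\dots,c_h$, of which only $c_0$ is initially true, with the rules $next(c_{\tau+1})\leftarrow true(c_\tau)$ for $\tau<h$. A *register* is an initially false fluent $z$ with the rule $next(z)\leftarrow true(z)$. Each register is assigned once. To assign it a disjunction of literals $l_j$ at time $\tau$, add the rules $next(z)\leftarrow true(c_\tau),l_j$. This lets us copy a fluent, record a move, or evaluate a NAND gate.

For a universal set, copy the inputs at time 1 and record the moves at times $2,\dots,m+1$ as $y$. Then evaluate $F(x,y)$ gate by gate, with $ok$ as the output register. This tests $X$ and has polynomial size and horizon. For a plain set no moves are recorded, and the tester is exact.

*Machine testers.* Suppose a deterministic polynomial-space machine decides $X$, given $x$ and a fixed word. Use one initially false fluent for each tape cell and each possible content, where the content includes the machine's state if the head is present. Rules guarded by $c_1$ write the initial configuration from the inputs. Rules with positive bodies derive each cell's next content from the contents of that cell and its neighbours. An accepting state derives $ok$. This is an exact tester of polynomial size.

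*The game $G(P,M)$.* Take $M$ copies of $P$ with disjoint private fluents and shared, initially false input fluents. Add the rules
$$
\begin{aligned}
&next(x_i)\leftarrow true(x_i) &&(1\le i\le n),\\
&legal(p,a)\leftarrow not\ true(ok^j) &&(a\in\{0,1\},\ 1\le j\le M),\\
&terminal\leftarrow true(ok^1),\dots,true(ok^M),
\end{aligned}
$$
and the fact $goal(p,100)$. The two legal rules mentioning $ok^j$ count as part of copy $j$. Let $t_i$ be the tuple that deletes the body literal of the rule for $x_i$, and put $\mathcal R_x=\{t_i\mid x_i=1\}$.

**Lemma 2.** *Let $P$ test $X$, and allow any number of empty rules.*

*(a) For $x\in X$, the repair $\mathcal R_x$ makes $G(P,M)$ well-formed, and $h$-well-formed if $P$ has horizon $h$.*

*(b) Let $|\mathcal R|<M/2$. Suppose that all plays of the repaired game are finite, or that $P$ is exact and some play reaches a terminal state. Then the input fluents spell some $x\in X$ in some successor of $S_0$. Moreover $|\mathcal R|\ge|x|$, and if $|\mathcal R|=|x|$ and $t_1\in\mathcal R$, then $x_1=1$.*

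*Proof.* (a) The inputs spell $x$ at time 1, and all copies evolve identically. Both moves are legal until $ok$ becomes true, at which point the state is terminal and winning. Now apply (T1).

(b) A tuple *spoils* a copy if it edits one of that copy's rules, or changes a head to $next(f)$ for a private fluent $f$ of that copy. Each tuple spoils at most two copies, so some copy $j$ is unspoiled. Along any play, its fluents follow a run of $P$. While $ok^j$ is false, the state is nonterminal and both moves are legal.

In the first case, let $x$ be the input vector after the initial move 0. If $x\notin X$, then (T2) gives an infinite play, a contradiction. In the second case, let $x$ be the input vector at time 1 of a play that reaches a terminal state. Copy $j$ accepts on this play, so $x\in X$.

For each $i$ with $x_i=1$, choose a rule with head $next(x_i)$ that fired in $S_0$. It must have been edited, because the original rule for $x_i$ does not fire there. The chosen rules are distinct, so $|\mathcal R|\ge|x|$. If equality holds, they are the only edited rules, and each received exactly one tuple. If also $t_1\in\mathcal R$, then the rule edited by $t_1$ is a chosen rule and still has head $next(x_1)$. Hence $x_1=1$. ∎

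**Proposition 2** (Hardness up to PSPACE). *Every entry of Table 1 other than NEXP / $\mathrm P^{\mathrm{NEXP}}$ is a lower bound for one player with two moves, with unit costs in the unary columns.*

*Proof.* Use $G(P,2n+1)$, with either no empty rules or infinitely many. Choose the tester and requirement as follows.

- For the first row, use the tester of a plain set. Require that some play reaches a terminal state within $h$ steps, which takes one GTL formula in $\Phi^-$.
- For the second and third rows, use the tester of a universal set and require $h$-well-formedness.
- For the last two rows, use a machine tester and require well-formedness.

In each case $\mathcal R_x$ is a solution for all $x\in X$, and Lemma 2(b) applies to every solution with at most $n$ tuples.

*Unit costs.* A solution of cost at most $n$ exists iff $X\ne\emptyset$. In that case the optimum is $\min_{x\in X}|x|$, and $t_1$ lies in an optimal solution iff some element with fewest ones has $x_1=1$. Lemma 1(a,c) gives the unary entries of the first three rows.

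For the last two rows, let $Y\in\mathrm{PSPACE}$, let $w$ be a word, and take $n=1$. For $\mathrm{MRP}_b$, let $X=\{0,1\}$ if $w\in Y$ and $X=\emptyset$ otherwise. For $\mathrm{MRP}_t$, let $X=\{1\}$ if $w\in Y$ and $X=\{0,1\}$ otherwise. Both sets have machine testers computable from $w$ in polynomial time, and in both cases the answer is yes iff $w\in Y$.

*Binary costs.* It remains to treat $\mathrm{MRP}_t$ in the first three rows. Give $t_i$ cost $2^{i-1}$ and every other tuple cost $2^n$. The repairs of cost below $2^n$ are exactly the $\mathcal R_x$, and $\mathcal R_x$ costs $\mathrm{val}(x)$. Under $\mathcal R_x$ every successor of $S_0$ spells $x$, so by Lemma 2 it is a solution iff $x\in X$. Apply Lemma 1(b) with the tuple $t_1$. ∎

Without a budget, the new rules can store an exponentially large table, which a short game can query.

**Proposition 3** (Binary costs). *For unbounded tasks with binary costs, $\mathrm{MRP}_b$ is NEXP-hard and $\mathrm{MRP}_t$ is $\mathrm P^{\mathrm{NEXP}}$-hard. This holds for one player with two moves, both for well-formedness and for $h$-well-formedness.*

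*Proof.* Let $X$ be a Hamiltonian set. We build a circuit tester $P$ with additional private fluents $adr_1,\dots,adr_m$ and $ans_1,\dots,ans_m$. These are initially false and are not registers. No old rule derives any $ans_k$. Put $\tau=2m+2$. The tester works as follows.

1. It copies $x$ at time 1, and records the moves at times $2,\dots,2m+1$ as $u,v\in\{0,1\}^m$.
2. It makes $adr$ equal to $u$ at time $\tau+1$ and to $v$ at time $\tau+2$, by the rules
$$next(adr_k)\leftarrow true(c_\tau),true(u_k),\qquad next(adr_k)\leftarrow true(c_{\tau+1}),true(v_k).$$
3. It copies $ans$ into registers $u'$ at time $\tau+2$, and into registers $v'$ at time $\tau+3$.
4. By a polynomial time $h$, it has computed into $ok$ the value of
$$(u\ne v\to u'\ne v')\ \wedge\ \bigl(\mathrm{val}(v)=\mathrm{val}(u)+1\to F(x,u',v')\bigr).\tag{2}$$

Use the game $G(P,1)$ and put $B=m(m+1)2^m+1$. Call a tuple *cheap* if it gives an empty rule a head $next(ans_k)$, or adds a literal over $adr$ to an empty rule. Cheap tuples cost 1, the tuple $t_i$ costs $B2^{i-1}$, and all other tuples cost $B2^n$.

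A repair of cost below $B2^n$ consists of some $\mathcal R_x$ together with cheap tuples. Its new rules define a function $\pi:\{0,1\}^m\to\{0,1\}^m$, which maps the current value of $adr$ to the next value of $ans$. Thus $u'=\pi(u)$ and $v'=\pi(v)$. Conversely, every function $\pi$ can be written with at most $m2^m$ rules of $m$ body literals each, at cost below $B$.

Every pair $(u,v)$ occurs on some play. That play ends in a win at time $h$ if (2) holds, and is infinite otherwise. Under either requirement, the repair is therefore a solution iff (2) holds for all $u,v$. This says exactly that $\pi$ enumerates a Hamiltonian path of $D_x$.

Consequently, $\mathcal R_x$ extends by cheap tuples to a solution iff $x\in X$. In that case the least cost of such a solution lies in
$$[\,B\,\mathrm{val}(x),\ B(\mathrm{val}(x)+1)\,).$$
So a solution of cost at most $B2^n-1$ exists iff $X\neq\emptyset$. For nonempty $X$, every optimal solution uses the element of least value, and contains $t_1$ iff that element has $x_1=1$. Apply Lemma 1(a,b). ∎

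For LTL, unit costs suffice. We use the fact that a finite deterministic play cannot repeat a state, and we simulate large weights by the standard DNF lower bound for parity.

**Proposition 4** (LTL). *For unbounded LTL tasks with unit costs, $\mathrm{MRP}_b$ is NEXP-hard and $\mathrm{MRP}_t$ is $\mathrm P^{\mathrm{NEXP}}$-hard. This holds for one player with one move and no old rules.*

*Proof.* Let $X$ be a Hamiltonian set. Put $\ell=\kappa(m+n)$ for a sufficiently large constant $\kappa$, and put $L=n+\ell$. For $0\le k<2^L$, let $g_x(k)=1$ iff the binary expansion of $k$ has an odd number of ones and $k<2^\ell\,\mathrm{val}(x)$. Exactly $2^{\ell-1}\mathrm{val}(x)$ numbers $k$ satisfy $g_x(k)=1$.

*The game.* There are five phase fluents, $arc$, $mark$, $ask$, $tell$ and $stop$. There are also blocks of fluents $x,k,u,v,w$, with $n,L,m,m,1$ bits respectively. An expression such as $mark(x,u)$ denotes the state in which that phase fluent is true, the listed blocks have the given values, and all other fluents are false.

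The initial state is empty, and a state is terminal iff $stop$ is true. Using one auxiliary atom per gate, $G_R$ defines state atoms for $F(x,u,v)$ and $g_x(k)$. Since there is only one move, every repaired game has exactly one play.

*The requirement.* Let $\Phi^-=\emptyset$ and $\Phi^+=\{\varphi\}$, where $\varphi$ states the following.

1. The play reaches a terminal state, and its state at time 1 has the form $arc(x,0,u,v)$.
2. Each state $arc(x,k,u,v)$ is followed by $mark(x,u)$. If $k<2^m-1$, then $F(x,u,v)=1$ and the state after that is $arc(x,k+1,v,v')$ for some $v'$. Otherwise the state after that is $ask(x,0)$.
3. Each state $ask(x,k)$ is followed by $tell(x,k,w)$ with $w=g_x(k)$. The state after that is $ask(x,k+1)$ if $k<2^L-1$, and $\{stop\}$ otherwise.

Conditions 2 and 3 relate three consecutive states through the two auxiliary atoms, bitwise equalities, comparisons with constants, and increments. Hence $\varphi$ has polynomial size. A play satisfying $\varphi$ carries one vector $x$ through all states except the first and the last. Put $W=(L+2)2^{\ell-1}$.

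*Claim 1. If the play of a solution carries $x$, then $x\in X$ and the solution costs at least $W\mathrm{val}(x)$.*

The play is finite and deterministic, so it repeats no state. Its $2^m$ states $mark(x,u)$ therefore list every vertex of $D_x$ exactly once. By condition 2, consecutive vertices are joined by arcs. Hence $x\in X$.

The play also visits $ask(x,k)$ for every $k$. Suppose $g_x(k)=1$, and take a rule with head $next(w)$ that fires in $ask(x,k)$. This rule mentions every bit of $k$. Otherwise it would also fire in $ask(x,k')$ for some $k'$ differing from $k$ in one bit, although $g_x(k')=0$. It also has a literal outside the block $k$. Otherwise it would fire in $tell(x,k,1)$, whose successor has $w$ false.

Creating this rule takes at least $L+2$ tuples, and different values of $k$ need different rules. This proves the claim.

*Claim 2. For each $x\in X$, some solution costs less than $W(\mathrm{val}(x)+1)$.*

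A Hamiltonian path of $D_x$ gives a sequence of distinct states satisfying $\varphi$. We realize it as the play. Make the move legal by a fact. For each of the $2^{m+1}+1$ states $S$ preceding $ask(x,0)$, add $next(f)\leftarrow\chi_S$ for every $f$ in the intended successor.

In phase $ask$, use rules guarded by $true(ask)$ to derive $tell$ and to copy the blocks $x$ and $k$.

In phase $tell$, use for each $j\le L$ the guard
$$true(tell),\ true(k_1),\dots,true(k_{j-1}),\ not\ true(k_j)$$
to derive $ask$ and $k_j$, and to copy $x$ and $k_{j+1},\dots,k_L$. One further rule derives $stop$ when $tell$ and all bits of $k$ are true.

These rules cost $O(2^m|\beta|^3)$ in total. As $|\beta|=2n+2m+\ell+6$, this is less than $W$ when $\kappa$ is large enough. Finally, for each $k$ with $g_x(k)=1$, derive $next(w)$ from $true(ask)$ and the $L$ literals describing $k$. These last rules cost exactly $W\mathrm{val}(x)$, which proves the claim.

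By the two claims, a solution of cost at most $W2^n$ exists iff $X\ne\emptyset$. For nonempty $X$, the play of every optimal solution carries the element $x^*$ of least value.

If $x_1^*=1$, then an optimal solution has a rule with head $next(x_1)$, and we may place it in the first empty rule. If $x_1^*=0$, then such a rule fires in no transition of the play, so no optimal solution has one. Thus the tuple giving the first empty rule the head $next(x_1)$ is in an optimal solution iff $x_1^*=1$. Apply Lemma 1(a,b). ∎

This completes the proof of Theorem 2.

For GTL, the restriction $\Phi^+=\emptyset$ lowers the bounds in Table 1. For LTL it does not. In Proposition 4 the play is unique, so we may use $\Phi^-=\{\neg\varphi\}$ in place of $\Phi^+=\{\varphi\}$. In Proposition 2 the machine testers are exact, so $\Phi^-=\{\neg\Diamond\,terminal\}$ suffices.

### 3.3 Approximation

**Theorem 3.** *Consider one-player $h$-well-formedness tasks with unit costs and input size $N$.*

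*(a) For every $\varepsilon\in(0,1)$, it is $\Sigma_2^P$-hard to approximate the optimal cost of solvable tasks within a factor $N^{1-\varepsilon}$. This holds with two moves, for both bounded and unbounded tasks.*

*(b) For solvable unbounded tasks, a solution within a factor $N$ of the optimum can be found in polynomial time with an NP oracle.*

*Proof.* (a) Let $P$ be the circuit tester of a universal set $X$. The task for $G(P,M)$ is solvable, since we can empty the body of one rule for $ok^j$ in each copy. By Lemma 2, the optimum is at most $n$ if $X\ne\emptyset$, and at least $M/2$ otherwise.

For $M\geq 2$ we have $N\le sM\log_2M$, where $s\ge n$ is polynomial in the size of the circuit and may be taken as large as needed. Choose $M=s^{\lceil3/\varepsilon\rceil}$. For all sufficiently large $s$,
$$nN^{1-\varepsilon}\le s^2M^{1-\varepsilon}\log_2M<M/2 .$$
An approximation within $N^{1-\varepsilon}$ therefore decides whether $X\neq\emptyset$.

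(b) Use the oracle to test whether the game is already $h$-well-formed, and if so return the empty repair. Otherwise the optimum is at least 1. Since the task is solvable, $S_0$ is then nonterminal, and some state $S$ satisfies $terminal\wedge goal(p,100)$. Find such a state with the oracle.

Delete all next rules, add the facts $next(f)$ for $f\in S$, and make one move legal by a fact. Every play now wins in one step. The cost is at most $|G_N|+|\beta|+1\le N$. ∎

## 4 Case Study

We illustrate the difference between a budget that preserves solvability and one that preserves optimality.

Take the game of Proposition 3 with no input fluents, one recorded address $u\in\{0,1\}^m$, and one answer bit. Let $ok$ be set iff the answer equals the parity of $u$. Require $h$-well-formedness, where $h$ is the length of the clock. Cheap tuples cost 1, and every other tuple costs some $Q>(m+1)2^{m-1}$. The description has size polynomial in $m$.

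One new rule is enough for solvability: the fact $next(ok)$ ends the game after one step, at cost $Q$. Any cheaper solution uses only cheap tuples, so its new rules form a DNF for parity. Every satisfiable term of such a DNF mentions all $m$ variables, so $2^{m-1}$ terms are necessary and sufficient.

| Number $b$ of empty rules | Optimal cost | Effect of an optimal repair |
|---|---|---|
| $1\le b<2^{m-1}$ | $Q$ | Makes one expensive edit |
| $b\ge2^{m-1}$, or unbounded | $(m+1)2^{m-1}$ | Supplies the missing parity table |

Since $Q$ is arbitrary, a budget below $2^{m-1}$ can miss the optimum by any factor. For $Q=(m+1)2^m$ the optimal repair has $\rho/2$ tuples, so the linear dependence on $\rho$ in Theorem 1(c) is necessary up to factors polynomial in the size of the task.

## 5 Conclusion

For ground GDs in restricted form, we determined how the complexity of minimal repair depends on the rule budget, the encoding of costs, and the temporal logic. For GTL or well-formedness with unary costs, a polynomial budget preserves optimality and can be computed from the input. Any exact solver for bounded tasks then solves the unbounded ones. With binary costs, or with arbitrary LTL requirements, unbounded repair is NEXP-hard. GTL with $\Phi^+=\emptyset$ is an exception, since there a polynomial budget suffices for all costs.

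Proposition 3 uses costs that depend on the head or literal being added. We leave open the complexity of unbounded well-formedness repair with just two binary prices, one for edits to old rules and one for edits to new rules. Descriptions with variables and games with imperfect information also remain to be studied.

## A Proofs of Theorems

We first show how to write a small graph as a GD.

**Lemma 3.** *Let $H$ be a GD and $V$ a set of states. Let $E$ be a set of triples $(S,A,S')$, where $S,S'\in V$, the state $S$ is not an end state of $H$, and $A$ is a legal joint move in $S$. Assume that no two triples share the pair $(S,A)$.*

*Then there is a GD $H'$, with the same part $G_R$, such that:*

1. *$H'$ has at most $|V||\gamma|+|E||\beta|$ legal and next rules, each with at most $|\beta|+|\gamma|$ body literals;*
2. *every state of $V$ satisfies the same state atoms in $H$ and in $H'$;*
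3. *if $S$ is the source of a triple in $E$, then its successors in $H'$ are exactly the targets of the triples with source $S$.*

*Proof.* For each $S\in V$ and each pair $(p,a)$ that is legal in $S$ according to $H$, include the rule $legal(p,a)\leftarrow\chi_S$. This gives property 2.

Let $(S,A_i,S_i')$, for $1\le i\le r$, be the triples with source $S$. Split the set $\{A_1,\dots,A_r\}$ by an atom $does(p,a)$ on which two of its members differ, and continue recursively. The result is a decision tree with exactly $r$ leaves, one for each $A_i$. No atom is tested twice on a branch.

Let $\delta_i$ be the conjunction of literals on the branch to $A_i$. Every joint move satisfies exactly one $\delta_i$. Include the rule $next(f)\leftarrow\chi_S,\delta_i$ for each $i$ and each $f\in S_i'$. Then every legal joint move in $S$ leads to some $S_i'$, and $A_i$ leads to $S_i'$. This gives property 3, and counting the rules gives property 1. ∎

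**Proof of Theorem 1.** Let $H$ be the game produced by a solution. Any GD with the same part $G_R$ can be obtained by deleting all old rules and writing its legal and next rules into empty rules.

(a) For each formula in $\Phi^-$, choose the $d$-prefix of a play of $H$ that violates it. If $\Phi^-=\emptyset$, choose the $d$-prefix of any play. Let $V_0$ and $E_0$ be the sets of states and transitions on these $K$ prefixes.

Call an arbitrary state *open* if it is not an end state and is not the source of a transition in $E_0$. For every open state, fix one transition of $H$ leaving it, called its *default*. An open state of $V_0$ is the last state of a chosen prefix, so there are at most $K$ of them. From each, follow default transitions for $d$ steps, stopping earlier on reaching a state that is not open.

Let $E$ consist of $E_0$ and the transitions so followed. Let $V$ consist of $S_0$ and all targets of transitions in $E$. Then $|E|\le2Kd$ and $|V|\le2Kd+1$.

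We claim that if a walk in $E$ from $S_0$ has fewer than $d$ steps, and its last state $S$ is not an end state, then $S$ is a source in $E$. This is clear if $S$ is not open. Otherwise, take the longest suffix of the walk that consists of open states. Its first state is either $S_0$ or is entered from a state that is not open, and hence by a transition in $E_0$. In both cases that first state lies in $V_0$. From there the suffix follows fewer than $d$ default transitions, so the default of $S$ was added to $E$.

Apply Lemma 3 to obtain $H'$. The two games have the same state atoms, and hence the same end states, on $V$. By the claim and induction, the $d$-prefix of any play of $H'$ visits the states of a walk in $E$. If it has fewer than $d$ steps, it stops in an end state. As a sequence of states, it is therefore the $d$-prefix of a play of $H$. So $H'$ satisfies every formula of $\Phi^+$.

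Conversely, each chosen prefix is the $d$-prefix of a play of $H'$. So $H'$ violates every formula of $\Phi^-$. The number of its rules is at most $(2Kd+1)|\gamma|+2Kd|\beta|$.

(b) For each player, choose a reachable terminal state of $H$ in which that player wins. In a breadth-first search tree rooted at $S_0$, keep only the paths to these states. The resulting tree has at most $|R|$ leaves, which are exactly the chosen states. It has at most $|R|-1$ nodes with two or more children. Let $V$ consist of these nodes, the leaves and the root, so that $|V|\le2|R|$.

For each tree edge leaving a state $S\in V$, put a triple $(S,A,S')$ into $E$. Here $A$ is a joint move realizing the edge, and $S'$ is the first node of $V$ reached by descending along it. Then $|E|=|V|-1$, and different edges leaving $S$ have different joint moves.

In the game given by Lemma 3, the plays are the root-to-leaf paths of this contracted tree. The tree has at most $|R|$ nodes that are not leaves, so the game is $|R|$-well-formed. It has at most $2|R|(|\beta|+|\gamma|)$ legal and next rules.

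(c) The solutions just constructed have at most $s=|G_O|+b(1+|\beta|+|\gamma|)$ tuples. A repair with more than $\rho s$ tuples costs more than they do.

(d) If $\Phi^-=\emptyset$, the empty repair is the only optimal solution. Otherwise, take an optimal solution and choose $K$ violating $d$-prefixes, with their joint moves. They contain at most $Kd+1$ states and $Kd$ transitions. Mark one firing rule for each legal atom true in each of these states, and one for each next atom derived in each of these transitions. At most $(Kd+1)|\gamma|+Kd|\beta|$ rules are marked.

Withdraw all tuples that refer to unmarked empty rules. Since rule bodies mention only $true$ and $does$, exactly the same atoms are derived along the chosen prefixes. The smaller repair is thus still a solution. By optimality, nothing was withdrawn. ∎

**Proof of Lemma 1.** Let $\mathcal D$ be P, coNP or NEXP for plain, universal or Hamiltonian sets, respectively. We first note the following.

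> (∗) For each $Y\in\mathcal D$, a description of $\{x\in\{0,1\}^n\mid(w,x)\in Y\}$ can be computed from $(w,1^n)$ in polynomial time.

For P and coNP, this is the usual simulation of machines by circuits. For NEXP, we use the fact that it is NEXP-complete to decide whether a graph on $\{0,1\}^{m'}$, given by a circuit for its adjacency relation, has a Hamiltonian path (Papadimitriou and Yannakakis 1986). The circuit $F(x,u,v)$ computes the reduction on $(w,x)$ and evaluates the resulting adjacency circuit.

To make the number of vertices independent of $x$, pad each graph to $2^m$ vertices, for a polynomial bound $m\ge m'$. The additional vertices, if any, form a directed path whose first vertex receives an arc from every original vertex. No arc leads back, so the padded graph has a Hamiltonian path iff the original one does. This proves (∗).

Every language $O\in\mathcal C$ has the form $\{z\mid\exists u\ (z,u)\in Y\}$, with $Y\in\mathcal D$ and a witness $u$ of polynomial length. For NEXP the witness is a dummy bit. Together with (∗), this proves (a).

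(b) Take a clocked polynomial-time machine with oracle $O\in\mathcal C$. We may assume that on input $w$ it asks exactly $q$ queries, whatever answers it receives. Let $r$ be a bit, let $a\in\{0,1\}^q$, and let $u$ be a list of $q$ strings padded to a fixed polynomial length. Call $(r,u,a)$ *consistent* if, when the machine is run with the answers $a$, it outputs $r$ and $u$ contains a witness for every query answered 1. Consistency is in $\mathcal D$.

The true answer string $a^*$ extends to a consistent triple. No lexicographically larger string does: at the first difference it answers 1 to a query of the true run that is not in $O$.

Let $X$ consist of the vectors $(r,u,\bar a)$ for consistent triples, where a bar denotes bitwise complement. Put $r$ in position 1. Put $\bar a$ in the highest positions, with earlier queries more significant. Then $X\ne\emptyset$, and its element of least value has $a=a^*$. The first bit of that element is the machine's output.

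(c) Now $q=O(\log|w|)$. Let $X$ consist of the vectors $(r,\bar r,u,\bar u,a,\bar a,e)$ such that $(r,u,a)$ is consistent, $e\in\{0,1\}^{2^q}$, and $|e|$ is the number of strings in $\{0,1\}^q$ that are lexicographically larger than $a$. These vectors have polynomial length, so (∗) applies.

The first six blocks always contribute the same number of ones. Hence every element with fewest ones has $a=a^*$, and its first bit is the machine's output. ∎
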